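# Exact Approximation Thresholds for Polarization and Controversy under Viral Campaigns with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spread–acknowledge model of Tu and Neumann, viral content shifts the innate opinions of the users it reaches, and the Friedkin–Johnsen dynamics carry these shifts through the network. We study how well one can choose $k$ seeds to maximize the expected increase of a quadratic network index. Only data-dependent guarantees were known for marketing campaigns, and approximating polarizing campaigns was left open.

We consider instances with *margin* $\rho>0$: every user is pushed in the direction in which their surroundings already lean, and the lean is at least $\rho$ times the push. For every fixed $\rho>0$ we determine the best ratio that randomized polynomial-time algorithms can approach, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $c=1-1/e$ and $\kappa=2\rho/(2\rho+1)$. For controversy and disagreement–controversy under marketing campaigns, the threshold is $\min\{\kappa,\ \kappa c+(1-\kappa)c^2\}$, whereas the sandwich bound yields $c\kappa$. For polarization under polarizing campaigns, the threshold has three explicit regimes, with transitions at $\rho\approx0.494$ and $\rho\approx1.213$. It equals the marketing threshold in the outer regimes and is strictly smaller between them.

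## 1 Introduction

Content that spreads through a social network can change what people believe. Tu and Neumann [16] model this by coupling an independent cascade [10] with the Friedkin–Johnsen (FJ) dynamics [7]. In a *marketing campaign*, each affected user becomes more positive. In a *polarizing campaign*, supporters become more positive and opponents more negative.

Choosing seeds to increase an index such as polarization is not a submodular problem. For controversy and disagreement–controversy under marketing campaigns, Tu and Neumann obtain a data-dependent ratio from the sandwich method [12]. For polarizing campaigns they give heuristics and ask for an approximation algorithm. This raises two questions:

1. *How far can the sandwich guarantee be improved?*
2. *What guarantee is possible for polarizing campaigns?*

**Our contributions.** We answer both questions for instances with a positive *margin* $\rho$. This parameter compares the shift of a user's opinion with the existing lean of the opinions around that user. For instance, a marketing campaign with step size $\varepsilon$ has margin $\rho$ for both controversy indices if all opinions are at least $\rho\varepsilon$.

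For polarizing campaigns, we round a concave relaxation and approach an explicit ratio $\beta(\rho)$. The guarantee holds for all five quadratic indices of [16]. For polarization, we prove that any larger ratio is NP-hard to achieve (Theorem 1). For the two controversy indices under marketing campaigns, a linear program approaches a ratio $\alpha(\rho)\ge\beta(\rho)$, which is again optimal (Theorem 2).

Both thresholds tend to $0$ with $\rho$, so these problems have no constant-factor approximation without a margin. For small margins, the optimal ratio exceeds the one obtained from the sandwich bound by the factor $e/(e-1)$. Thus the familiar loss of $1-1/e$ can be avoided entirely in this regime.

The proofs of the lemmas and of the lower bounds are in the appendix.

## 2 Related work

The closest work is [16], whose model and objective we use. Wang et al. [18] apply the sandwich method to activity maximization, another pairwise objective on cascades. Adversaries who change $k$ innate opinions directly, with no cascade, are studied in [5, 8, 17]. In that setting, Tu, Neumann and Gionis [17] prove NP-hardness for disagreement. They also give constant-factor algorithms for disagreement and polarization when $k=\Omega(n)$ and the initial opinions satisfy additional conditions. We know of no earlier guarantee for polarizing cascades, and no earlier tight threshold for a quadratic index in the model of [16].

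Tight ratios are known for maximum coverage [6], for sums of concave functions of coverage counts [4], and in terms of curvature [3, 15]. These results do not cover our objective, which is a convex function of the covered set and can be non-monotone.

We borrow several tools. The coverage constraints of our relaxations are standard [1]. Making a quadratic function concave by adding terms $m_i(1-m_i)$ goes back to Hammer and Rubin [9]. One of our three gadgets is Feige's partition system [6]. Enlarging the questions of a projection game to gain expansion is in the spirit of fortification [13].

## 3 Preliminaries

Let $G$ be an undirected graph with positive edge weights on a set $V$ of $n$ users. Let $L$ be its Laplacian and put $\Omega=(I+L)^{-1}$. This matrix is symmetric, entrywise non-negative and doubly stochastic. Innate opinions $s\in[0,1]^V$ induce expressed opinions $z=\Omega s$. An *index* is a form $s^\top Ms$, with $M$ as in Table 1. All five matrices satisfy $0\preceq M\preceq I$.

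| Index | Matrix $M$ |
|---|---|
| Polarization | $\Omega^2-\mathbf 1\mathbf 1^\top/n$ |
| Disagreement | $\Omega L\Omega$ |
| Internal conflict | $\Omega L^2\Omega$ |
| Controversy | $\Omega^2$ |
| Disagreement–controversy | $\Omega$ |

*Table 1: The quadratic indices.*

**Cascades.** We use the possible-world description from [16, Sec. 5.1]. The input contains a parameter $\delta$ and a probability $p_{uv}$ for each direction of each edge. Independently, $(u,v)$ is labelled *spread* with probability $\delta p_{uv}$, *acknowledge* with probability $(1-\delta)p_{uv}$, and *ignore* otherwise. A user *adjusts* if they are a seed or the endpoint of a live path from a seed. A path is live if all its edges are labelled *spread*, except that the last may be labelled *acknowledge*.

**Campaigns.** A user $u$ who adjusts adds a *step* $\Delta_u$ to $s_u$. In a marketing campaign, $\Delta_u=\min\{\varepsilon,1-s_u\}$. A polarizing campaign with threshold $\tau$ uses the same step if $s_u\ge\tau$, and $\Delta_u=-\min\{\varepsilon,s_u\}$ otherwise.

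**Objective.** For a seed set $S$, let $\Delta_S$ be the random vector that equals $\Delta$ on adjusting users and $0$ elsewhere. As in [16], we maximize the *gain*
$$f(S)=\mathbb E\big[2s^\top M\Delta_S+\Delta_S^\top M\Delta_S\big]$$
subject to $|S|\le k$, where $k\ge 1$. We write $\mathrm{OPT}$ for the optimum. All input numbers are rational.

## 4 Margins and thresholds

**Definition.** An instance has *margin* $\rho$ if $\Delta_u(Ms)_u\ge\rho\Delta_u^2$ for every user $u$.

For polarization, $(Ms)_u=(\Omega z)_u-\bar z$, where $\bar z$ is the average expressed opinion. It measures how far the opinions around $u$ lean away from the network average. A positive margin therefore describes a campaign that reinforces existing echo chambers. For the two controversy indices, $(Ms)_u$ is a weighted average of expressed opinions.

Throughout, we set
$$c=1-1/e,\qquad r=2\rho,\qquad \kappa=\frac r{r+1}.$$
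Let $\kappa_1=1-e^{-1}-e^{-2}\approx0.497$, and let $\kappa_2\approx0.708$ be the positive root of $(1-c)\kappa^2+c\kappa-c$. These values correspond to $\rho\approx0.494$ and $\rho\approx1.213$. Let $g$ be the positive solution of
$$(1+\kappa)g^2=2cg+c(1-c).\tag{1}$$
The thresholds are
$$\alpha(\rho)=\min\{\kappa,\ \kappa c+(1-\kappa)c^2\},\qquad
\beta(\rho)=\begin{cases}\kappa,&\kappa\le\kappa_1,\\ \kappa g^2,&\kappa_1<\kappa\le\kappa_2,\\ \kappa c+(1-\kappa)c^2,&\kappa>\kappa_2.\end{cases}$$

**Theorem 1.** *Fix $\rho,\eta>0$ and consider instances with margin $\rho$.*

*(a) For each index in Table 1 and either campaign, a randomized polynomial-time algorithm finds a $(\beta(\rho)-\eta)$-approximation with high probability.*

*(b) For polarization under polarizing campaigns, a $(\beta(\rho)+\eta)$-approximation is NP-hard. This holds even with unit edge weights, $\delta=1$, $\tau=1/2$ and all $p_{uv}\in\{0,1\}$.*

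**Theorem 2.** *Fix $\rho,\eta>0$ and consider marketing campaigns with margin $\rho$, for controversy or disagreement–controversy.*

*(a) A randomized polynomial-time algorithm finds an $(\alpha(\rho)-\eta)$-approximation with high probability.*

*(b) An $(\alpha(\rho)+\eta)$-approximation is NP-hard. This holds even with unit edge weights, $\delta=1$, all $p_{uv}\in\{0,1\}$ and equal innate opinions.*

**Comparing the ratios.** The difference of the two sides of (1) is negative at $g=c$. It equals $\kappa-\kappa_1$ at $g=1$, and it has the sign of $\kappa_2-\kappa$ at $g=c/\kappa$. Hence
$$c<g<1\quad\text{and}\quad\kappa g<c\qquad\text{for }\kappa_1<\kappa<\kappa_2,\tag{2}$$
with $g=1$ at $\kappa_1$ and $\kappa g=c$ at $\kappa_2$. Equation (1) also gives
$$\kappa g^2=\kappa c+(1-\kappa)c^2-(c-\kappa g)^2.$$
The two terms defining $\alpha$ cross at $\kappa\approx0.521$. It follows that $\beta<\alpha$ on $(\kappa_1,\kappa_2)$ and $\beta=\alpha$ elsewhere. In particular, $\beta\le\alpha\le c$.

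With margin $\rho$, the linear part of the gain is at least a $\kappa$-fraction of the whole gain. The sandwich bound of [16] therefore yields the ratio $c\kappa$, up to an arbitrarily small error. Table 2 compares the three ratios.

| $\rho$ | $1/4$ | $1/2$ | $3/4$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $c\kappa$ | 0.211 | 0.316 | 0.379 | 0.421 | 0.506 |
| $\beta(\rho)$ | 0.333 | 0.498 | 0.535 | 0.554 | 0.586 |
| $\alpha(\rho)$ | 0.333 | 0.500 | 0.539 | 0.555 | 0.586 |

*Table 2: The sandwich ratio and the optimal ratios.*

## 5 Algorithms

We first replace the cascade by a deterministic coverage problem (Sec. 5.1). We then round one of two relaxations (Secs. 5.2 and 5.3).

### 5.1 Estimating the gain

Sample $T$ possible worlds and let $\hat f$ be the average gain over them.

**Lemma 3.** *Suppose the margin is $\rho$ and $T\ge n^3/(\kappa\eta)^2$. With probability at least $1-2e^{-n}$, every seed set $S$ satisfies $|\hat f(S)-f(S)|\le\eta\,\mathrm{OPT}$.*

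Let $\mathcal I=V\times[T]$. Let $C_v\subseteq\mathcal I$ consist of the pairs $(u,j)$ such that seeding $v$ makes $u$ adjust in world $j$. For $i=(u,j)$, put
$$\Delta_i=\Delta_u,\qquad \ell_i=2\Delta_u(Ms)_u/T,\qquad D_i=\Delta_u^2/T.$$
Let $\bar M$ be block diagonal with $T$ blocks $M/T$, and let $N_{ii'}=\Delta_i\bar M_{ii'}\Delta_{i'}$. Then $\hat f(S)=F(x)$, where $x$ is the indicator of $\bigcup_{v\in S}C_v$ and
$$F(x)=\ell^\top x+x^\top Nx,\qquad 0\preceq N\preceq\operatorname{diag}(D),\qquad \ell_i\ge rD_i.\tag{3}$$

Both relaxations have the feasible region
$$\xi\in\mathbb R^V_{\ge0},\qquad\sum_v\xi_v=k,\qquad 0\le m_i\le\min\Big\{1,\sum_{v:\,i\in C_v}\xi_v\Big\}.\tag{4}$$
For every $S$ with $|S|\le k$, the indicator of $\bigcup_{v\in S}C_v$ is a feasible value of $m$.

To *round* $(\xi,m)$, draw $k$ seeds independently from the distribution $\xi/k$. Element $i$ is then covered with some probability $y_i\in[1-e^{-m_i},1]$. Since $F$ is convex, the resulting set satisfies
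$$\mathbb E\,\hat f(S)\ge F(y).\tag{5}$$

### 5.2 A concave relaxation

We maximize over (4) the function
$$R(m)=F(m)+\sum_iD_i\,m_i(1-m_i).$$
It agrees with $F$ on 0/1 vectors and is concave by (3). Its maximum can thus be computed in polynomial time [11].

The matrix $N$ may have negative entries, so covering an element more often than $m_i$ prescribes can hurt. We need an inequality that holds over the entire range of $y_i$. Put $a=\sqrt\beta$. Put $t=\sqrt\kappa$ if $\kappa\le\kappa_2$, and $t=c/a$ otherwise.

**Lemma 4.** *We have $a\le t\le\sqrt\kappa$. For all $m\in[0,1]$ and $y\in[1-e^{-m},1]$,*
$$\Psi(m,y):=r(y-\beta m)-\beta m(1-m)-\frac{(am-ty)^2}{1-t^2}\ge0.$$

The spectral bounds in (3) reduce the analysis to this scalar inequality.

**Lemma 5.** *Rounding any point of (4) gives $\mathbb E\,\hat f(S)\ge\beta R(m)$.*

### 5.3 A linear relaxation for marketing campaigns

In the setting of Theorem 2, $N$ is entrywise non-negative. We maximize over (4) the function
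$$R'(m)=\ell^\top m+\sum_{i,i'}N_{ii'}\min\{m_i,m_{i'}\}.$$
This is a linear program, and $R'$ also agrees with $F$ on 0/1 vectors.

**Lemma 6.** *In the setting of Theorem 2, rounding any point of (4) gives $\mathbb E\,\hat f(S)\ge\alpha R'(m)$.*

*Proof of Theorems 1(a) and 2(a).* Let $\hat O=\max_{|S|\le k}\hat f(S)$, and round an optimum of the relevant relaxation. We have $0\le\hat f(S)\le\hat O$. By Lemma 5, one trial reaches $(\beta-\eta)\hat O$ with probability at least $\eta$. The best of $\lceil n/\eta\rceil$ trials does so with probability at least $1-e^{-n}$. Lemma 3 then gives $f(S)\ge(\beta-3\eta)\mathrm{OPT}$, and we rescale $\eta$. Lemma 6 gives the same conclusion for $\alpha$. ∎

## 6 Hardness

Each regime has its own obstruction:

- For small margins, it is hard to concentrate the adjusting users in a few communities. This loses the quadratic term.
- For large margins, it is hard to reach more than a $c$-fraction of one community.
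- In between, reaching that community also forces a shift in a second one, which reduces the distance between the two.

We obtain all three from one set system.

### 6.1 Label cover with expansion

A *label cover instance* is a biregular bipartite multigraph $(A,B,E)$ with alphabets $\Sigma_A,\Sigma_B$ and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labelling satisfies $e$ if $\pi_e$ sends its left label to its right label. We write $v(e)$ for the left endpoint of $e$.

We use the following consequence of [2, 14] (see [6] for regularity). *For every $\gamma>0$, there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from instances in which every labelling satisfies at most a $\gamma$-fraction of the edges.*

**Lemma 7.** *This remains true for instances with the following property. Let $A'\subseteq A$ have density $\mu$, and let $\mu_b$ be the fraction of edges at $b$ whose left endpoint lies in $A'$. Then $\operatorname{Var}_b(\mu_b)\le\gamma\mu$ for uniform $b\in B$.*

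### 6.2 A set system with three gaps

Consider integers $k,Z$ and a family of subsets of a disjoint union $X_0\cup X_1\cup X_2$, where $X_0$ is partitioned into blocks $Q$. For a union $C$ of sets in the family, define
$$y_0=\frac{|C\cap X_0|}{Z},\qquad q_0=\frac1Z\sum_Q\frac{|C\cap Q|^2}{|Q|},\qquad y_i=\frac{|C\cap X_i|}{|X_i|}\quad(i=1,2).$$

**Lemma 8.** *For every $\eta>0$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ sets achieve $y_0=q_0=y_1=1$ and $y_2\le\eta$.*
- *No: every choice of at most $k$ sets has $y_0\le1$, $q_0\le\eta$ and $y_1\le c+\eta$. Moreover, it has $y_1\le\eta$ or $y_2\ge1-\eta$.*

### 6.3 From set systems to networks

A *block instance* consists of a set $X$ partitioned into blocks, opinions $s\in[0,1]^X$, a campaign, a family of subsets of $X$, and a budget $k$ no larger than the family. The campaign determines steps $\Delta$ as before.

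Let $\Pi$ be the matrix that averages within blocks. Put $M^\circ=\Pi$ for the two controversy indices, and $M^\circ=\Pi-\mathbf 1\mathbf 1^\top/|X|$ for polarization. For $C\subseteq X$, let $\Delta_C$ equal $\Delta$ on $C$ and $0$ elsewhere, and define
$$f^\circ(C)=2s^\top M^\circ\Delta_C+\Delta_C^\top M^\circ\Delta_C.$$

**Lemma 9.** *Fix $\rho'>\rho$ and $\eta,\varepsilon_0>0$. Suppose a block instance satisfies $\Delta_x(M^\circ s)_x\ge\rho'\Delta_x^2$ for all $x$, and its nonzero steps have magnitude at least $\varepsilon_0$. In polynomial time we can construct an integer $K$ and a network with the following properties.*

1. *It has margin $\rho$, unit edge weights, $\delta=1$ and all $p_{uv}\in\{0,1\}$. It uses only opinions that occur in $s$.*
2. *It has one user, called a hub, for each set. If $|S|\le k$ and $C$ is the union of the sets whose hubs lie in $S$, then $|f(S)/K^2-f^\circ(C)|\le\eta$.*

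Theorems 1(b) and 2(b) follow by assigning opinions to the elements of Lemma 8. The details are in Appendix A.8.

## 7 Conclusions

For every fixed positive margin, we determined the approximation threshold for polarization under polarizing campaigns and for both controversy indices under marketing campaigns.

Three questions remain. We have no matching lower bound for disagreement or internal conflict. Our lower bound in the middle regime uses steps that are shortened at the end of the opinion interval, so a better ratio may be possible there when all steps have the same magnitude. Finally, our algorithms are polynomial but far from linear, and it would be useful to attain the same ratios at the speed of reverse influence sampling.

## A Omitted Proofs

Sections A.1–A.4 concern the algorithms. Sections A.5–A.8 concern the lower bounds.

### A.1 Proof of Lemma 3

Fix a world, and let $\Lambda$ be the sum of $2\Delta_u(Ms)_u$ over the adjusting users. Every summand is non-negative. The margin and $0\preceq M\preceq I$ give
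$$0\le\Delta_S^\top M\Delta_S\le\|\Delta_S\|_2^2\le\Lambda/r.$$
So the gain in this world lies in $[\Lambda,\Lambda/\kappa]$.

Seeding $u$ alone shows that $\mathrm{OPT}\ge2\Delta_u(Ms)_u$. Hence the gain in every world lies in $[0,n\,\mathrm{OPT}/\kappa]$. By Hoeffding's inequality, a fixed $S$ violates the claim with probability at most $2e^{-2n}$. A union bound over the $2^n$ sets finishes the proof. ∎

### A.2 Proof of Lemma 4

If $\kappa\le\kappa_2$, the bounds on $t$ follow from $\beta\le\kappa$. If $\kappa>\kappa_2$, then $a\le t$ follows from $\beta\le c$. The inequality $t^2\le\kappa$ is then equivalent to $(1-c)\kappa^2+c\kappa-c\ge0$, which holds. In all cases,
$$\frac1{1-t^2}\le r+1.$$
We also use the identity
$$(am-ty)^2-(tam-y)^2=(1-t^2)(\beta m^2-y^2).\tag{6}$$
Since $\Psi$ is concave in $y$, it suffices to check the two endpoints.

*The endpoint $y=1$.* By (6),
$$\Psi(m,1)=(r+1)(1-\beta m)-\frac{(1-tam)^2}{1-t^2}.$$
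This is non-negative because $(1-tam)^2\le1-tam\le1-\beta m$.

From now on, let $y=1-e^{-m}$. Note that $cm\le y\le c$.

*Case 1: $\kappa\le\kappa_1$.* Put $d=m-y$. Expanding gives
$$\Psi/r=(1-\kappa)m^2-d-d^2=y(1-y)+2my-m(1+\kappa m).\tag{7}$$
We have $d=m^2u(m)$, where $u(m)=\int_0^1(1-\sigma)e^{-m\sigma}\,d\sigma$. The function $u$ is convex, so
$$u(m)\le\bar u(m):=(1-m)/2+m/e.$$
The function $\sqrt m\,\bar u(m)$ increases on $[0,1]$, because $\frac32(\frac12-\frac1e)<\frac14$. Thus $m\,u(m)^2\le e^{-2}$, and
$$d+d^2\le m^2\Big(\frac{1-m}2+m(e^{-1}+e^{-2})\Big)\le m^2(e^{-1}+e^{-2})=(1-\kappa_1)m^2.$$
The second inequality uses $e^{-1}+e^{-2}>1/2$. Hence (7) is non-negative.

*Case 2: $\kappa_1<\kappa\le\kappa_2$.* Expanding gives
$$\Psi/r=y(1-y)+2gmy-g^2m(1+\kappa m).$$
By (1), this equals $h(g)$, where
$$h(\sigma)=y(1-y)+2\sigma my-\sigma^2m(1-m)-m^2\big(2c\sigma+c(1-c)\big).$$
The function $h$ is concave. Since $3c-c^2=1+\kappa_1$, the value $h(1)$ is (7) at $\kappa=\kappa_1$, so $h(1)\ge0$. Also $h(0)\ge0$, because $y\ge cm$ and $1-y\ge1-c$. As $g\in[0,1]$, we get $h(g)\ge0$.

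*Case 3: $\kappa>\kappa_2$.* Put $b=\beta-c^2$ and $\phi=y-cm\ge0$. Then $b=r(c-\beta)$ and $c^2/b=t^2/(1-t^2)\le r$. The last term of $\Psi$ is $(bm-c\phi)^2/b$. Therefore
$$\Psi=r\phi+2cm\phi-\frac{c^2\phi^2}b-c^2m(1-m)\ge r\phi(1-\phi)-c^2m(1-m).$$
The integral formula for the second divided difference of $e^{-x}$ at $0,m,1$ gives
$$\phi=m(1-m)\iint_{\sigma_1,\sigma_2\ge0,\ \sigma_1+\sigma_2\le1}e^{-m\sigma_1-\sigma_2}\,d\sigma_1\,d\sigma_2.$$
The integral decreases in $m$, from at most $1/2$ down to $1-2/e>1/4$. Hence $m(1-m)/4\le\phi\le1/8$. Since $r>2$, we obtain $r\phi(1-\phi)\ge\frac7{16}m(1-m)$. Finally, $c^2<0.4<\frac7{16}$. ∎

### A.3 Proof of Lemma 5

Identity (6) also holds for vectors $m,y$ when each square is replaced by the quadratic form of $N$. We apply $N\succeq0$ to $tam-y$, and $N\preceq\operatorname{diag}(D)$ to $am-ty$. This gives
$$\beta\,m^\top Nm-y^\top Ny\le\sum_iD_i\frac{(am_i-ty_i)^2}{1-t^2}.$$
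Moreover, $y_i\ge cm_i\ge\beta m_i$ and $\ell_i\ge rD_i$. Consequently,
$$F(y)-\beta R(m)\ge\sum_iD_i\Psi(m_i,y_i)\ge0$$
by Lemma 4. The claim follows from (5). ∎

### A.4 Proof of Lemma 6

Put $Y(m)=1-e^{-m}$ and $J(m)=Y(m)-\alpha m$. Both functions are concave and non-negative on $[0,1]$. Since $F$ has non-negative coefficients, we may lower each $y_i$ to $Y(m_i)$ in (5).

Each row of the symmetric non-negative matrix $\bar M$ sums to $1/T$. By (3) and the AM–GM inequality,
$$\sum_i\ell_iJ(m_i)\ge r\sum_{i,i'}\bar M_{ii'}\frac{\Delta_i^2J(m_i)+\Delta_{i'}^2J(m_{i'})}2\ge r\sum_{i,i'}N_{ii'}\sqrt{J(m_i)J(m_{i'})}.$$
It therefore suffices to show, for $0\le m'\le m\le1$, that
$$\Theta(m,m'):=r\sqrt{J(m)J(m')}+Y(m)Y(m')-\alpha m'\ge0.$$

On the diagonal, $\Theta$ equals $h(m)=rY(m)+Y(m)^2-\alpha(r+1)m$. Since $\alpha(r+1)=\min\{r,rc+c^2\}$, we have $h(0)=0$, $h'(0)\ge0$ and $h(1)\ge0$. Also,
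$$h''(m)=e^{-m}(4e^{-m}-r-2).$$
So $h$ is first convex and then concave, where either part may be empty. On the convex part, $h$ lies above its tangent at $0$. On the concave part, it lies above the chord between two non-negative values. Thus $h\ge0$.

Next, $\Theta(1,m')$ is concave in $m'$ and non-negative at $m'=0$ and $m'=1$. So it is non-negative throughout. Finally, for fixed $m'$, the function $\Theta(m,m')$ is concave in $m\in[m',1]$ and non-negative at both endpoints. ∎

### A.5 Proof of Lemma 7

Let $h=\lceil1/\gamma\rceil$. Replace $A$ by $A^h$ and $\Sigma_A$ by $\Sigma_A^h$. For each tuple $\mathbf v$, coordinate $i$ and old edge $e$ at $v_i$, join $\mathbf v$ to the right endpoint of $e$. The constraint on this edge applies $\pi_e$ to the $i$-th label. The new instance is biregular, and it is satisfiable if the old one is.

Given a new labelling, label each old vertex $v$ by the $i$-th label of $\mathbf v$, where $(\mathbf v,i)$ is uniform subject to $v_i=v$. In expectation, this satisfies the same fraction of edges. So soundness is preserved.

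For $A'\subseteq A^h$ of density $\mu$, let $\psi_i(v)=\Pr[\mathbf v\in A'\mid v_i=v]$. The functions $\mathbf v\mapsto\psi_i(v_i)-\mu$ are the projections of $\mathbf 1_{A'}$ onto mutually orthogonal subspaces. Hence $\sum_i\operatorname{Var}\psi_i\le\mu$. The number $\mu_b$ is the average of $\frac1h\sum_i\psi_i(v(e))$ over the old edges $e$ at $b$. By Jensen's inequality,
$$\operatorname{Var}_b(\mu_b)\le\frac1h\sum_i\operatorname{Var}\psi_i\le\gamma\mu.\qquad∎$$

### A.6 Proof of Lemma 8

Choose an integer $d\ge\max\{2,1/\eta\}$ with $1-(1-1/d)^d\le c+\eta/2$. Then choose a large integer $H$, and finally a small $\gamma$. Take an instance from Lemma 7, and put $k=|A|$ and $Z=|E|$.

*Construction.* There is one set for each $(v,\sigma)\in A\times\Sigma_A$. Below, $h$ ranges over all maps $\Sigma_B\to[d]$.

- $X_0=E\times\Sigma_B$. For each $b\in B$ and $j\in\Sigma_B$, the pairs $(e,j)$ with $e$ at $b$ form a block. The set $(v,\sigma)$ contains $(e,\pi_e(\sigma))$ for each edge $e$ at $v$.
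- $X_1$ consists of the tuples $(b,e_1,\dots,e_d,h)$ in which every $e_i$ is an edge at $b$. The set $(v,\sigma)$ contains such a tuple if $v(e_i)=v$ and $h(\pi_{e_i}(\sigma))=i$ for some $i$.
- $X_2$ consists of the pairs $(b,h)$. The set $(v,\sigma)$ contains such a pair if $h(\pi_e(\sigma))=1$ for some edge $e$ between $v$ and $b$.

The construction has polynomial size.

*Yes case.* Choose the sets given by a satisfying labelling, and let $j_b$ be the label of $b$. In $X_0$ they cover exactly the blocks $(b,j_b)$, so $y_0=q_0=1$. Every tuple in $X_1$ is covered through $i=h(j_b)$. A pair $(b,h)$ is covered exactly when $h(j_b)=1$, so $y_2=1/d\le\eta$.

*No case.* A choice of at most $k$ sets defines lists $\Lambda_v\subseteq\Sigma_A$ of average size at most $1$. Call a list *light* if its size is at most $H$, and *heavy* otherwise. At most a $1/H$-fraction of the lists are heavy.

For any system of lists, let $q_{b,j}$ be the fraction of edges $e$ at $b$ with $j\in\pi_e(\Lambda_{v(e)})$. If all lists have size at most $H'$, then
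$$\mathbb E_b\sum_jq_{b,j}^2\le H'^2\gamma.\tag{8}$$
For $H'=1$, we have $\sum_jq_{b,j}^2\le\max_jq_{b,j}$, and (8) follows by labelling $b$ with a maximizer. In general, split the lists into $H'$ partial labellings and apply Cauchy–Schwarz. Note that the left side of (8) equals
$$\mathbb E\,\big|\pi_e(\Lambda_{v(e)})\cap\pi_{e'}(\Lambda_{v(e')})\big|,$$
where $e,e'$ are independent uniform edges at a uniform $b$.

*Step I: the elements of $X_0$.* Each set contains $Z/k$ elements of $X_0$, so $y_0\le1$. Also $q_0=\mathbb E_b\sum_jq_{b,j}^2$. Split $q_{b,j}$ into the contributions of light and heavy lists. By (8), the expected sum of squares of the light part is at most $H^2\gamma$.

For $i\ge1$, let $A_i$ be the set of vertices whose list is heavy and has size at least $i$. Its density $\mu_i$ satisfies $\mu_i\le1/H$, and $\sum_i\mu_i\le1$. We bound an intersection by the size of the smaller list and apply Lemma 7. The expected sum of squares of the heavy part is then at most
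$$\sum_i\Pr[v(e),v(e')\in A_i]\le\sum_i(\mu_i^2+\gamma\mu_i)\le1/H+\gamma.$$
Hence $q_0\le2(H^2\gamma+1/H+\gamma)\le\eta$.

*Step II: the elements of $X_1$.* Choose $b,e_1,\dots,e_d$ uniformly. By (8), except with probability $d/H+d^2H^2\gamma$, all $d$ lists are light and their projections are pairwise disjoint. In that event, a random $h$ leaves the tuple uncovered with probability at least $(1-1/d)^{\sum_i|\Lambda_{v(e_i)}|}$. The exponent has expectation at most $d$. By Jensen's inequality,
$$1-y_1\ge(1-1/d)^d-d/H-d^2H^2\gamma\ge1-c-\eta.$$

*Step III: the elements of $X_2$.* Let $\mu$ be the fraction of nonempty lists. If $\mu\le\eta/d$, a union bound gives $y_1\le d\mu\le\eta$.

Otherwise, keep one label from each nonempty list. This can only decrease $y_2$, and now $\sum_jq_{b,j}=\mu_b$. Apply Chebyshev's inequality with Lemma 7, and Markov's inequality with (8). All but a $(4\gamma/\mu+\sqrt\gamma)$-fraction of the vertices $b$ satisfy
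$$\mu_b\ge\mu/2\qquad\text{and}\qquad\sum_jq_{b,j}^2\le\sqrt\gamma.$$
By Cauchy–Schwarz, each such $b$ receives at least $\mu^2/(4\sqrt\gamma)$ distinct projected labels. Therefore
$$1-y_2\le4\gamma d/\eta+\sqrt\gamma+(1-1/d)^{\eta^2/(4d^2\sqrt\gamma)}\le\eta$$
for small enough $\gamma$. ∎

### A.7 Proof of Lemma 9

Let $\nu$ be a sufficiently large upper bound on the sum of $|X|$, the number of sets and their total size. Put $K=\nu^3$.

*Construction.* Replace each element $x$ by $K$ groups of $K$ users, all with opinion $s_x$. Fix an element $x_0$, and add the hubs to its block with opinion $s_{x_0}$. Turn every block into a clique.

For each set and each of its elements, join the hub to one user in every group of that element, unless this edge is already present. Set $p=1$ from the hub to these users, and between users of the same group. Set $p=0$ everywhere else.

*The matrices.* Write $L=L_0+L_1$, where $L_0$ comes from the cliques and $L_1$ from the at most $K\nu$ other edges. Let $\Pi'$ average within cliques. On a clique of size $n'\ge K^2$,
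$$(I+L_0)^{-1}=\frac{I+n'\Pi'}{n'+1}.$$
All entries of this matrix are at most $2/K^2$.

Let $\|w\|_\infty\le1$. Then $\|\Omega w\|_\infty\le1$, so $\|L_1\Omega w\|_1\le4K\nu$. From $\Omega w=(I+L_0)^{-1}(w-L_1\Omega w)$ we obtain
$$\|\Omega w-\Pi'w\|_\infty\le\frac{2+8K\nu}{K^2}\le\frac{10\nu}K.$$
Both matrices are stochastic and $\Pi'^2=\Pi'$. So $\|\Omega^2w-\Pi'w\|_\infty\le20\nu/K$ as well. The hubs change each block average, and the global average, by $O(\nu/K^2)$.

*The margin.* For a user $u$ of element $x$, these estimates give $(Ms)_u=(M^\circ s)_x+O(\nu/K)$. The same holds for the hubs with $x=x_0$. Since $\rho'>\rho$ and nonzero steps have magnitude at least $\varepsilon_0$, the network has margin $\rho$ when $\nu$ is large.

*The gain.* A seeded hub makes itself and all users of its elements adjust. Any other seed affects only its own group. The adjusting users are thus all users of the elements in $C$, together with at most $kK$ others.

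The absolute row sums of $M$ are at most $2$, so these other users change the gain by $O(kK)$. There are $O(\nu K^2)$ users in total, so the matrix estimates contribute an error of $O(\nu^2K)$. Hence $f(S)/K^2=f^\circ(C)+O(1/\nu)$. ∎

### A.8 Proof of Theorems 1(b) and 2(b)

We build block instances from Lemma 8, restricting each set to the elements that are used. In each instance, the optimum in the Yes case is bounded below by a positive constant. By Lemma 9, it suffices to show that the ratio of the No and Yes optima of $f^\circ$ is at most the claimed threshold plus an arbitrarily small constant. Fix a rational $\rho'>\rho$ close to $\rho$.

*Marketing campaigns.* Let $\varepsilon=1/(2+2\rho')$, and give every element the opinion $\rho'\varepsilon$. Every step equals $\varepsilon$, and $M^\circ s=\rho'\varepsilon\mathbf 1$.

Using $X_0$ with its blocks, we get
$$f^\circ(C)=\varepsilon^2Z(2\rho'y_0+q_0).$$
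The ratio is at most $(2\rho'+\eta)/(2\rho'+1)$, which tends to $\kappa$.

Using $X_1$ as a single block, we get
$$f^\circ(C)=\varepsilon^2|X_1|(2\rho'y_1+y_1^2).$$
The resulting bound on the ratio tends to $(rc+c^2)/(r+1)=\kappa c+(1-\kappa)c^2$. This proves Theorem 2(b).

*Polarizing campaigns, outer regimes.* Take two copies of either instance above, and let each set contain its elements in both copies. Give the copies the opinions $\frac12\pm\rho'\varepsilon$, and put $\tau=\frac12$. The steps are $\pm\varepsilon$, and $M^\circ s$ equals $\pm\rho'\varepsilon$ with the same signs.

We have $\mathbf 1^\top\Delta_C=0$ for every union $C$ of sets. So $f^\circ$ is exactly twice its marketing value. This gives hardness at $\alpha$, which equals $\beta$ outside $(\kappa_1,\kappa_2)$.

*Polarizing campaigns, middle regime.* Let $\kappa_1<\kappa<\kappa_2$, and define
$$\chi=c-\kappa g,\qquad\theta=\frac{g-c}{\chi}.$$
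By (2), we have $0<\chi<c$ and $\theta>0$. Choose rationals $\chi',\theta'$ close to $\chi,\theta$, and a small rational $\varepsilon>0$.

Replicate the elements of $X_1$ uniformly, and likewise those of $X_2$, so that their numbers become $n_1$ and $\theta'n_1$. We take $n_1$ divisible by a suitable constant, so that all counts below are integers. Put $\tau=\frac12$ and $\bar s=1-(1+\rho')\varepsilon$. There are three blocks.

1. The first is $X_1$, with opinion $1-\varepsilon$. Its steps equal $\varepsilon$, and its average is $\bar s+\rho'\varepsilon$.
2. The second contains $X_2$, with opinion $1-\chi'\varepsilon$ and hence step $\chi'\varepsilon$. We add elements of opinion $0$ to lower its average to $\bar s+\rho'\chi'\varepsilon$. This is possible because $\chi'<1$.
3. The third consists of enough elements of opinion $0$ to lower the global average to $\bar s$.

The added elements have step $0$ and belong to no set. There are $O(\varepsilon n_1)$ of them. Every other element satisfies $(M^\circ s)_x=\rho'\Delta_x$, so Lemma 9 applies. Uniformly in $C$,
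$$\frac{f^\circ(C)}{n_1\varepsilon^2}=2\rho'(y_1+\theta'\chi'^2y_2)+y_1^2+\theta'\chi'^2y_2^2-\frac{(y_1+\theta'\chi'y_2)^2}{1+\theta'}+O(\varepsilon).$$
As $(\rho',\chi',\theta',\varepsilon)\to(\rho,\chi,\theta,0)$, this converges uniformly to the convex function
$$\Gamma(y_1,y_2)=r\big(y_1+(g-c)\chi y_2\big)+\omega(y_1-\chi y_2)^2,\qquad\omega=\frac\theta{1+\theta}=\frac{g-c}{g(1-\kappa)}.$$

In the Yes case, some choice of sets has $\Gamma\ge\Gamma(1,0)-O(\eta)$.

In the No case, $(y_1,y_2)$ is within $\eta$ of the triangle with vertices $(0,0)$, $(0,1)$ and $(c,1)$. We have $\Gamma(0,0)=0$. We also have $\Gamma(0,1)\le\Gamma(c,1)$, because $r>c$ in this regime and thus $\omega\chi^2\le c^2\le rc$. By convexity, every choice has $\Gamma\le\Gamma(c,1)+O(\eta)$.

It remains to compare the two values. Using $\chi+\kappa g=c$, we get
$$(1-\kappa)\Gamma(c,1)=\kappa\big(c+(g-c)\chi\big)+(g-c)\kappa^2g=\kappa\big(cg+c(1-c)\big).$$
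Using (1), we get
$$(1-\kappa)\Gamma(1,0)=\frac{(1+\kappa)g^2-cg}{g^2}=\frac{cg+c(1-c)}{g^2}.$$
Their ratio is $\kappa g^2=\beta(\rho)$. This proves Theorem 1(b). ∎
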